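# On the Cost of Solving Nonlinear Systems with a Large Skew-Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $f(x)=0$ on $\mathbb R^n$ for which the symmetric part of the Jacobian has its eigenvalues in $[\mu,\Lambda]$ everywhere, $0<\mu<\Lambda$, and the second derivative is bounded by $\omega$. The skew-symmetric part, which models convection, may be arbitrarily large. Let $h_0=\omega\|f(x_0)\|/\mu^2$.

We show that, in the worst case over all dimensions, the number of evaluations of $f$ and $f'$ needed to reach the region $\omega\|f\|/\mu^2\le1$, where Newton's method converges quadratically, is
$$(1+o(1))\,\frac{\Lambda-\mu}{2\mu}\,\ln^2h_0$$
for fixed $\Lambda/\mu$ and $h_0\to\infty$. The bounds known for general monotone systems grow like a power of $h_0$. A restarted two-step iteration attains the constant, and neither higher derivatives nor randomization can lower it.

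## 1 Background

We are concerned with a large system of nonlinear equations
$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^n. \tag{1}$$
Its Jacobian $f'(x)=M(x)+S(x)$ is split into the symmetric part $M$ and the skew-symmetric part $S$. In discretized flow problems $S$ grows with the Reynolds number $R$, and iterative solvers slow down.

Weiss [14, Section 6.3] idealizes this situation by keeping $M$ bounded while $S$ tends to infinity. He argues that norm minimization along the direction $f'(x)f(x)$ then remains efficient. This suggests a question about the problem itself. *If only the symmetric part is kept under control, how must the cost of the best solver grow with $R$?*

If $S$ is constant, its size need not affect the number of iterations, because it can be treated implicitly. This is done by Bai, Golub and Ng [3] for linear systems and by Chen and Wei [5] for a gradient plus a constant skew-symmetric matrix.

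For variable $S$ the bounds known to us are of two kinds. Methods that use only function values, such as that of Malitsky and Tam [9], need $O(\sup\|f'\|/\mu)$ steps per digit, where $\mu>0$ is a lower bound for $M$. For methods that use Jacobians, Jiang and Yoon [7] show that a residual $\varepsilon$ is reached from distance $r$ with $(\omega r^2/\varepsilon)^{2/5}$ evaluations, up to a logarithm. Here $\omega$ bounds the second derivative. They also show that this is optimal for deterministic methods on monotone problems; see also [16]. With restarts one obtains about $h_0^{2/5}$ evaluations, where $h_0=\omega\|f(x_0)\|/\mu^2$. More smoothness gives another power law [1]. If $S$ and $\omega$ are proportional to $R$, these bounds are powers of $R$.

We show that in this idealization the true cost is of order $\ln^2h_0$, hence of order $\ln^2R$ if $h_0$ is a power of $R$, and we determine the leading constant. The reason is that $M$ and $S$ belong to the same Jacobian, so that a bound on $M$ forces $S$ to vary slowly.

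This mechanism is classical in elasticity and in the theory of quasiconformal flows; see John [8] and Reimann [12]. The logarithmic spiral used below is the standard counterexample to Korn's inequality in the maximum norm. Chains of hidden directions as a tool for lower bounds go back to Nemirovski and Yudin [10], and for randomized solvers we follow the approach of [4, 15]. Our contribution is the cost estimate, together with an iteration and a chain of spirals whose constants match.

## 2 Problem Class and Cost

All norms are Euclidean, and $\ln_+t=\max(\ln t,0)$.

**Definition 2.1** Let $\mu<\Lambda$ and $\omega>0$. The class $\mathcal F(\mu,\Lambda,\omega)$ consists of all $C^2$ maps $f:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, such that for all $x,z\in\mathbb R^n$
$$\mu\|z\|^2\le z^Tf'(x)z\le\Lambda\|z\|^2,\qquad \|[f''(x)z]z\|\le\omega\|z\|^2. \tag{2}$$
We put $D=\Lambda-\mu$.

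By polarization $f'$ is Lipschitz continuous with constant $\omega$. No bound on $S$ is assumed.

Now let $\mu>0$. Then (1) has a unique solution $x^*$, and $\mu\|x-x^*\|\le\|f(x)\|$. We use the dimensionless numbers
$$\kappa=\frac\Lambda\mu,\qquad h(x)=\frac{\omega\|f(x)\|}{\mu^2}.$$
The second one governs the estimates in [14] and the classical theory of Newton's method [11]. A Newton step from $x$ to $x^+$ gives $h(x^+)\le h(x)^2/2$. Thus the essential task is to reach $h\le1$.

A *solver* is given $n,\mu,\Lambda,\omega$, numbers $h_0\ge h_1$, and a point $x_0$ with $h(x_0)\le h_0$. It must return a point $x$ with $h(x)\le h_1$. It learns about $f$ through *evaluations*, each of which supplies $f(z)$ and $f'(z)$ at an adaptively chosen point $z$. Other work is not counted. Let $N(h_0,h_1)$ be the least number of evaluations with which some deterministic solver succeeds on the whole class.

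**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $0<\mu<\Lambda$, $h_0\ge\max(\kappa,C)$ and $1\le h_1\le h_0$. Put $L=\ln h_0$ and $L_1=\ln h_1$. Then*
$$-C\kappa L\ln(\kappa L)\ \le\ N(h_0,h_1)-\frac{\kappa-1}2\left(L^2-L_1^2\right)\ \le\ C\kappa L\left(L^{2/3}+\ln\kappa\right). \tag{3}$$

In particular $N(h_0,1)\sim\frac{\kappa-1}2\ln^2h_0$ for fixed $\kappa$. The same holds if $\kappa\ge2$ varies with $\ln\kappa=o(L)$.

The two inequalities are proved in Sections 4 and 5. In these two sections we replace $f$ by $y\mapsto(\omega/\mu^2)f(\mu y/\omega)$, so that
$$\mu=\omega=1,\qquad D=\kappa-1,\qquad h(x)=\|f(x)\|. \tag{4}$$
Constants in $O(\cdot)$ are absolute, and $L$ exceeds a sufficiently large absolute constant.

## 3 Variation of the Skew-Symmetric Part

In this section $f\in\mathcal F(\mu,\Lambda,\omega)$, where $\mu$ may have either sign. To obtain constants that do not depend on $n$, we average over two-dimensional discs.

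**Lemma 3.1** *Let $u,v$ be orthonormal. Let $s(p,t)$ be the mean of $u^TSv$ over the disc with center $p$ and radius $t$ in the plane $p+\operatorname{span}(u,v)$. Then*
$$|s(p,t)-s(p,\tilde t)|\le D\,|\ln(t/\tilde t)|, \tag{5}$$
$$|s(p,t)-s(\tilde p,t)|\le D\,\|p-\tilde p\|/t, \tag{6}$$
$$\left|u^T\frac{f(p+tv)-f(p-tv)}{2t}-s(p,t)\right|\le D, \tag{7}$$
$$|s(p,t)-u^TS(p)v|\le\omega t. \tag{8}$$

**Proof.** Subtracting $\frac12(\Lambda+\mu)x$ from $f$ changes none of the statements, so we may assume $\|M\|\le D/2$. Put $\nu(\theta)=v\cos\theta+u\sin\theta$, and let a dot denote $d/d\theta$. Green's formula and an integration by parts give
$$s(p,t)=\frac1{2\pi t}\int_0^{2\pi}\dot\nu^Tf(p+t\nu)\,d\theta=-\frac1{2\pi}\int_0^{2\pi}\nu^Tf'(p+t\nu)\dot\nu\,d\theta .$$
We differentiate the first expression and insert the second:
$$t\,\partial_ts=\frac1{2\pi}\int_0^{2\pi}\dot\nu^Tf'\nu\,d\theta-s=\frac1\pi\int_0^{2\pi}\dot\nu^TM\nu\,d\theta .$$
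The modulus of this is at most $D$, which proves (5).

For a fixed vector $w$ we have $\int_0^{2\pi}w^Tf'\dot\nu\,d\theta=0$, because the circle is closed. Therefore the derivative of $s$ with respect to $p$ in the direction $w$ is
$$\frac1{2\pi t}\int_0^{2\pi}\dot\nu^Tf'w\,d\theta=\frac1{\pi t}\int_0^{2\pi}\dot\nu^TMw\,d\theta ,$$
and (6) follows.

Next let $y(\theta)=(f(p+t\nu)-f(p-t\nu))/(2t)$ and $\beta=\dot\nu^Ty$. The function $\beta$ has period $\pi$ and mean $s(p,t)$, and $\dot\beta=-\nu^Ty+\dot\nu^T\dot y$. Here $\nu^Ty$ is an average of values of $\nu^TM\nu$, and $\dot\nu^T\dot y$ is an average of two values of $\dot\nu^TM\dot\nu$. Thus $|\dot\beta|\le D$ and $|\beta(0)-s(p,t)|\le\pi D/4$, which implies (7).

Inequality (8) follows from the Lipschitz continuity of $f'$. □

**Theorem 3.2** *Fix $x$ and let $g(y)=f(y)-(\mu I+S(x))y$. For all $y\ne z$ in the closed ball of radius $r$ about $x$,*
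$$\|g(y)-g(z)\|\le D\,\|y-z\|\left(\ln_+\frac{\omega r}D+\ln\frac{2r}{\|y-z\|}+4\right). \tag{9}$$
*Moreover, for all $q$,*
$$\|f(x+q)-f(x)-f'(x)q\|\le D\,\|q\|\left(\ln_+\frac{\omega\|q\|}D+6\right). \tag{10}$$

**Proof.** Write $y=p+tv$ and $z=p-tv$ with $\|v\|=1$ and $0<t\le r$. The component of $(g(y)-g(z))/(2t)$ along $v$ lies in $[0,D]$. Its component along any unit vector $u\perp v$ is
$$u^T\frac{f(y)-f(z)}{2t}-u^TS(x)v .$$
Let $t_0=\min(r,D/\omega)$. We pass from the first term to the second through the values $s(p,t)$, $s(p,r)$, $s(x,r)$ and $s(x,t_0)$. By (7), (5), (6), (5) and (8), the five differences are at most
$$D,\qquad D\ln(r/t),\qquad D,\qquad D\ln_+(\omega r/D),\qquad D .$$
This proves (9). For (10) take $z=x$, $y=x+q$ and $r=\|q\|$, and use $\|M(x)-\mu I\|\le D$. □

Taylor's formula bounds the left side of (10) by $\omega\|q\|^2/2$. For long steps (10) is far smaller. It is also important that the first logarithm in (9) carries exactly the factor $D$, since this factor reappears in (3).

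## 4 Upper Estimate

We freeze $S$ at a point, treat $I+S$ implicitly, and treat the remainder $g$ explicitly.

### 4.1 A Two-Step Iteration

Let $f(y)=Ay+g(y)$, where $A-I$ is skew-symmetric. For a parameter $\gamma$ put $a=(1+\gamma)/2$ and $c=(1-\gamma)/2$. Starting from $y_{-1}=y_0$, determine $y_{k+1}$ from
$$a(y_{k+1}-y_k)+c(y_k-y_{k-1})+\tau A(ay_{k+1}+cy_{k-1})+\tau\big[(1+\gamma)g(y_k)-\gamma g(y_{k-1})\big]=0. \tag{11}$$
A step needs one function value and one linear solve with the fixed matrix $I+\tau A$.

For $\gamma=0$ this is the Crank–Nicolson leapfrog scheme (see [2]). For $\gamma=1$ it is the method of [9], whose step size is limited to half the reciprocal of the Lipschitz constant [13]. That limit would cost a factor of two in our estimate. A small positive $\gamma$ avoids the loss, because the symmetric part of $g'$ is small compared with the Lipschitz constant that we use.

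**Lemma 4.1** *Let $B$ be a set containing $x^*$, and suppose that for $y,z\in B$*
$$0\le(y-z)^T(g(y)-g(z))\le D\|y-z\|^2,\qquad\|g(y)-g(z)\|\le P\max(\|y-z\|,\eta). \tag{12}$$
*Let $0<\gamma\le\frac14$ and $\gamma^2P\ge4D$, and put*
$$\tau=\frac{1-2\gamma}{(1+\gamma)P},\qquad T=\frac1{2\tau}+\frac5{\gamma^2}+1 .$$
*If $k\ge1$ and $y_0,\dots,y_{k-1}\in B$, then*
$$\gamma\|y_k-x^*\|^2\le2\exp\left(-\frac k{T+1}\right)\|y_0-x^*\|^2+(2T+1)\eta^2. \tag{13}$$

**Proof.** We abbreviate
$$e_j=y_j-x^*,\quad d_j=e_j-e_{j-1},\quad g_j=g(y_j)-g(x^*),\quad\Delta_j=g_j-g_{j-1},\quad m_j=e_j^Tg_j .$$
Let $\lambda=1-2\gamma=2\tau aP$, and define
$$E_j=a\|e_j\|^2+c\|e_{j-1}\|^2,\qquad V_j=E_j+2\tau a\,e_j^Tg_{j-1}.$$
Fix $0\le j<k$ and put $w=ae_{j+1}+ce_{j-1}$. Since $f(x^*)=0$, equation (11) reads
$$ad_{j+1}+cd_j+\tau Aw+\tau(g_j+\gamma\Delta_j)=0. \tag{14}$$
Comparison of coefficients verifies the two identities
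$$2w^T(ad_{j+1}+cd_j)=E_{j+1}-E_j+\gamma a\|d_{j+1}\|^2+\gamma c\|d_j\|^2,$$
$$w^T(g_j+\gamma\Delta_j)=a\,(e_{j+1}^Tg_j-e_j^Tg_{j-1})+am_j+cm_{j-1}-2ac\,d_j^T\Delta_j+\gamma a\,d_{j+1}^T\Delta_j .$$
We multiply (14) by $2w^T$ and use $w^TAw=\|w\|^2$. This gives
$$\begin{aligned}V_j-V_{j+1}={}&\gamma a\|d_{j+1}\|^2+\gamma c\|d_j\|^2+2\tau\|w\|^2+2\tau(am_j+cm_{j-1})\\&-4\tau ac\,d_j^T\Delta_j+2\tau a\gamma\,d_{j+1}^T\Delta_j .\end{aligned}$$
By (12) the numbers $m_j$ and $m_{j-1}$ are nonnegative. As $4ac\le1$ and $\tau D\le\gamma^2/4$, we also have
$$4\tau ac\,d_j^T\Delta_j\le\frac{\gamma^2}4\|d_j\|^2,\qquad 2\tau a\,|d_{j+1}^T\Delta_j|\le\frac\lambda2\left(\|d_{j+1}\|^2+\|d_j\|^2+\eta^2\right).$$
With $a-\lambda/2=3\gamma/2$ and $c-\lambda/2=\gamma/2$ it follows that
$$V_j-V_{j+1}\ge W-\eta^2,\qquad W=2\tau\|w\|^2+\gamma^2\|d_{j+1}\|^2+\frac{\gamma^2}4\|d_j\|^2+2\tau am_j. \tag{15}$$

Next we bound $V_{j+1}$ in terms of $W$. We use in turn (12) with $2a+\lambda\le2$, the relation $e_j=w-ad_{j+1}+cd_j$, and the Cauchy–Schwarz inequality:
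$$\begin{aligned}V_{j+1}&=a\|e_j+d_{j+1}\|^2+c\|e_j\|^2+2\tau a\,d_{j+1}^Tg_j+2\tau am_j\\&\le(\|e_j\|+\|d_{j+1}\|+\eta)^2+2\tau am_j\\&\le\left(\|w\|+2\|d_{j+1}\|+\tfrac12\|d_j\|+\eta\right)^2+2\tau am_j\\&\le T(W+\eta^2).\end{aligned}$$
Together with (15) this yields $V_{j+1}\le\frac T{T+1}(V_j+2\eta^2)$. Hence
$$V_k\le\left(\frac T{T+1}\right)^kV_0+2T\eta^2 .$$
Finally, $V_0=\|e_0\|^2+2\tau am_0\le2\|e_0\|^2$, and
$$V_k\ge E_k-\frac\lambda2\left(\|e_k\|^2+\|e_{k-1}\|^2+\eta^2\right)\ge\gamma\|e_k\|^2-\eta^2.\qquad\square$$

### 4.2 The Restarted Solver

Put
$$\gamma=L^{-1/3},\qquad\ell=L^{2/3}+2\ln\kappa,\qquad K=e^\ell .$$
Since $\kappa\le h_0$, we have $\ell\le3L$.

A *cycle* receives a point $x$ and a number $r\in[1,h_0]$ with $\|x-x^*\|\le r$. It sets
$$A=I+S(x),\qquad P=D\ln r+5\kappa\ell,$$
and takes $\tau$ and $T$ as in Lemma 4.1. From $y_0=x$ it performs
$$k=\left\lceil(T+1)\left(2\ell+\ln(4/\gamma)\right)\right\rceil$$
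steps of (11), and it returns $y_k$.

The solver starts at $x_0$ and runs cycles with $r=h_0,\ h_0/K,\ h_0/K^2,\dots$ as long as $r\ge h_1$. It then runs one cycle with $r=h_1$ and ends with one Newton step.

**Theorem 4.2** *Under the assumptions of Theorem 2.2 this solver succeeds, and its number of evaluations satisfies the upper bound in (3). It uses only $O(L^{1/3})$ Jacobians.*

**Proof.** Consider one cycle. Let $B$ be the ball of radius $Kr$ about $x$, and let $\eta=r/K^2$. The first part of (12) follows from (2).

For the second part note that $D\ln_+(1/D)\le1$. If $\|y-z\|\ge\eta$, the factor of $\|y-z\|$ in (9), applied to $B$, is therefore at most
$$D\ln(Kr)+1+D\ln(2K^3)+4D\le P .$$
The right side of (9) increases with $\|y-z\|$, so it is at most $P\eta$ if $\|y-z\|\le\eta$. Thus (12) holds. Also $\gamma^2P\ge5\kappa>4D$.

From $1/\tau\le(1+6\gamma)P$ and $\gamma\ln r\le\gamma^{-2}\le\ell$ we get
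$$2(T+1)\le D\ln r+O(\kappa\ell). \tag{16}$$
In particular $T=O(\kappa L)$, whereas $K=\kappa^2\exp(L^{2/3})$. For large $L$ this implies
$$\frac{(2T+1)\eta^2}\gamma\le\frac{r^2}{2K^2},\qquad\frac2\gamma+1\le(K-1)^2 .$$
By induction, (13) shows that every iterate is within $(K-1)r$ of $x^*$ and therefore lies in $B$. For the last iterate (13) gives $\|y_k-x^*\|\le r/K$. So each cycle supplies a valid input for the next one.

By (16) and $L\ln L=O(\ell^2)$, a cycle costs at most $D\ell\ln r+O(\kappa\ell^2)$ evaluations. There are at most $L/\ell+2=O(L/\ell)$ cycles, each with one Jacobian. Apart from the last cycle, the values of $\ln r$ lie in $[L_1,L]$ and have spacing $\ell$. Hence the total cost is at most
$$D\int_{L_1}^{L+\ell}t\,dt+O(\kappa\ell L)=\frac D2\left(L^2-L_1^2\right)+O(\kappa\ell L).$$

The cycles end at a point $x$ with $\|x-x^*\|\le h_1/K$. Put $F=2\kappa L$, so that $F(1+F)\le K$. For $\|q\|\le h_0$ the right side of (10) is at most $F\|q\|$. We apply this to $x^*-x$ and use $\|f'(x)^{-1}\|\le1$. It follows that the Newton correction $q=-f'(x)^{-1}f(x)$ satisfies $\|q\|\le(1+F)h_1/K$. A second application gives
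$$\|f(x+q)\|\le F(1+F)h_1/K\le h_1.\qquad\square$$

## 5 Lower Estimate

We now hide a long chain of skew-symmetric couplings. Each coupling is invisible as long as its two variables are small.

### 5.1 Spirals

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le1$. Let $J(z_1,z_2)^T=(z_2,-z_1)^T$.

**Lemma 5.1** *Let $\delta=C_0\kappa$, where $C_0\ge1$ is a sufficiently large absolute constant. For every $b>0$ there is a function $\varphi_b$ with $0\le\varphi_b(r)\le D\delta e^{b+6}/r$ such that the following holds. For every $\psi\in[0,Db/2]$ there is a $C^\infty$ map $G\in\mathcal F(0,D/2,1/8)$ on $\mathbb R^2$, with bounded Jacobian, satisfying*
$$G(z)=0\quad\text{for }\|z\|\le\delta,\qquad G(z)=\varphi_b(\|z\|)z+\psi Jz\quad\text{for }\|z\|\ge\delta e^{b+4}. \tag{17}$$

**Proof.** Let $X(s)=\int_0^s\chi$ and
$$\alpha(s)=\chi(s)\exp(-X(s-b-4)),\qquad\beta(s)=X(s-2)-X(s-2-b).$$
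Then $0\le\alpha\le1$, $-\alpha\le\alpha'\le1$ and $\alpha(s)\le e^{b+6-s}$. On $[2,b+4]$ we have $\alpha=1$ and $0\le\beta'\le1$. To the left of this interval $\beta=0$, and to its right $\beta=b$.

With $s=\ln(\|z\|/\delta)$ define
$$G(z)=\frac D4\alpha(s)\,z+\frac\psi b\beta(s)\,Jz,\qquad\varphi_b(\|z\|)=\frac D4\alpha(s).$$
This gives (17), the bound for $\varphi_b$, and the boundedness of $G'$.

In the basis $z/\|z\|,\ Jz/\|z\|$ the symmetric part of $G'(z)$ is
$$\frac D4\begin{pmatrix}\alpha+\alpha'&\vartheta\beta'\\ \vartheta\beta'&\alpha\end{pmatrix},\qquad\vartheta=\frac{2\psi}{Db}\in[0,1].$$
For $s\in[2,b+4]$ its eigenvalues are $\frac D4(1\pm\vartheta\beta')$. For other $s$ it is diagonal. In both cases the eigenvalues lie in $[0,D/2]$.

Every term of $G''$ contains a first or second derivative of $\alpha$ or $\beta$, and these are bounded by absolute constants. Thus $\|G''(z)\|=O(D/\|z\|)$. As $G$ vanishes for $\|z\|\le\delta$, we get $\|G''\|\le1/8$ if $C_0$ is large. □

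The term with $\alpha$ keeps the map monotone while the rotation is built up. It fades outside the spiral, whereas the rotation remains.

### 5.2 A Chain of Spirals

**Theorem 5.2** *Under the assumptions of Theorem 2.2, consider solvers that use at most*
$$\frac{\kappa-1}2\left(L^2-L_1^2\right)-C\kappa L\ln(\kappa L) \tag{18}$$
*evaluations. Each evaluation may return the derivatives of all orders.*

*(a) Every such deterministic solver fails on some $C^\infty$ problem in $\mathcal F(\mu,\Lambda,\omega)$ of dimension at most $\kappa L^2+2$.*

*(b) For every $\varepsilon>0$ there is a dimension in which every such randomized solver has success probability less than $\varepsilon$ on some $C^\infty$ problem in $\mathcal F(\mu,\Lambda,\omega)$.*

**Proof.** *The chain.* Put $m=\ln(e^7\kappa\delta L)=O(\ln(\kappa L))$ and $D_1=D/(1+1/L)$. We may assume that (18) is nonnegative. For large $C$ this forces $L-2m>L_1$, and the integer
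$$Q=\left\lfloor\frac{D_1}2\left((L-2m)^2-L_1^2\right)\right\rfloor\ge\frac D2\left(L^2-L_1^2\right)-O(\kappa Lm)$$
exceeds (18). We show that $Q$ evaluations do not suffice.

We prescribe the solution first and choose the couplings afterwards. For $j=1,\dots,Q+1$ let
$$b_j=\left((L-2m)^2-\frac{2(j-1)}{D_1}\right)^{1/2},\qquad\xi_j=e^{b_j+m}.$$
Since $b_{Q+1}\ge L_1$, we have
$$\xi_{Q+1}\ge e^mh_1>h_1+\delta. \tag{19}$$
The differences
$$\theta_j=b_j-b_{j+1}=\frac2{D_1(b_j+b_{j+1})}$$
increase with $j$, and $\theta_j\ge1/(D_1b_j)$.

For $1\le j\le Q$ put $\phi_j=\varphi_{b_j}\big((\xi_j^2+\xi_{j+1}^2)^{1/2}\big)$, and let $\phi_0=\phi_{Q+1}=0$. By Lemma 5.1, $\phi_j\le D\delta e^{6-m}\le1/(2L)$. Thus $c_j=1+\phi_{j-1}+\phi_j$ lies in $[1,1+1/L]$. Define
$$\psi_j=\frac1{\xi_j\xi_{j+1}}\sum_{i=j+1}^{Q+1}c_i\xi_i^2,\qquad j=1,\dots,Q. \tag{20}$$
Because $\xi_i\le\xi_je^{-(i-j)\theta_j}$ for $i>j$, summation of the geometric series gives
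$$\psi_j\le\frac{1+1/L}{2\sinh\theta_j}\le\frac{Db_j}2 .$$
Hence Lemma 5.1 provides a map $G_j$ for the pair $b_j,\psi_j$.

For orthonormal vectors $u_1,\dots,u_{Q+1}\in\mathbb R^n$ let $U_j$ be the matrix with columns $u_j,u_{j+1}$. With $\sigma=c_1\xi_1+\psi_1\xi_2$ we set
$$H(x)=\sum_{j=1}^QU_jG_j(U_j^Tx),\qquad f(x)=x+H(x)-\sigma u_1. \tag{21}$$
The terms with odd $j$ act in mutually orthogonal planes, and so do those with even $j$. Therefore $H\in\mathcal F(0,D,1/4)$ and $f\in\mathcal F(1,\kappa,1/4)$. The starting point $x_0=0$ is admissible, because
$$\|f(0)\|=\sigma\le(2+DL/2)\,e^{L-m}\le h_0/2 .$$

The solution is $x^*=\sum_j\xi_ju_j$. Indeed, at this point every $G_j$ is given by the second formula in (17). The first component of $f(x^*)$ vanishes by the choice of $\sigma$. For $j\ge2$ the component along $u_j$ is
$$c_j\xi_j+\psi_j\xi_{j+1}-\psi_{j-1}\xi_{j-1},$$
where the middle term is absent for $j=Q+1$. After multiplication by $\xi_j$ this vanishes by (20).

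*Deterministic solvers.* We may assume that exactly $Q$ evaluations are made. Let $z_1,\dots,z_Q$ be the evaluation points, and let $z_{Q+1}$ be the result. Denote by $f_k$ the map (21) with the terms $j\ge k$ omitted. It depends only on $u_1,\dots,u_k$. By (17), $f$ and $f_k$ coincide near $z_k$ if
$$|u_j^Tz_k|<\delta/2\qquad\text{for all }j\ge k. \tag{22}$$

Take $n=2Q+2$. When the solver has produced $z_k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and $z_1,\dots,z_k$. If $k\le Q$, answer with $f_k$. Then (22) holds for all $k$, so all answers are correct for the final map $f$. By (19) and (22),
$$\|f(z_{Q+1})\|\ge\|z_{Q+1}-x^*\|\ge\xi_{Q+1}-\delta/2>h_1. \tag{23}$$
This proves (a).

*Randomized solvers.* Here very distant evaluation points must be made useless. We carry out the construction with $\kappa'=\kappa(1-2/L)$ in place of $\kappa$. This changes the leading term by at most $\kappa L$, which is absorbed in (18). If $\kappa'\le1$, then (18) is negative and there is nothing to prove.

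Let $\Gamma>0$ be a bound for $\|H'\|$ that is independent of $n$ and of the $u_j$. Then $\|H(x)\|\le\Gamma\|x\|$. Put
$$\zeta(x)=1-\chi\left(\frac1{\Gamma L}\ln\frac{\|x\|}{r_0}\right),\qquad\tilde f(x)=\frac{x+\zeta(x)H(x)-\sigma u_1}{1-1/L}.$$
The matrices $(\zeta H)'$ and $\zeta H'$ differ by at most $1/L$ in norm. So the symmetric part of $\tilde f'$ has its eigenvalues in $[1,\kappa]$. The difference $(\zeta H)''-\zeta H''$ tends to zero as $r_0\to\infty$, uniformly in $x$, $n$ and the $u_j$.

We fix $r_0>\|x^*\|+h_1$ so large that $\tilde f\in\mathcal F(1,\kappa,1)$. The solution is still $x^*$, and $\|\tilde f(0)\|\le h_0$. Moreover $\zeta$ vanishes outside the ball of radius $r_1=r_0e^{2\Gamma L}$. Define $\tilde f_k$ by omitting the terms $j\ge k$ as before.

Fix the random choices of the solver, and draw the orthonormal system $u_1,\dots,u_{Q+1}$ uniformly at random. Consider the run in which the $k$-th evaluation is answered with $\tilde f_k$. In this run $z_k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. If $\|z_k\|\le r_1$, the conditional expectation of $(u_j^Tz_k)^2$ is therefore at most $r_1^2/(n-Q)$.

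By Markov's inequality, outside an event of probability at most
$$\frac{4(Q+1)^2r_1^2}{\delta^2(n-Q)},$$
each $z_k$ satisfies (22) or $\|z_k\|>r_1$. In either case $\tilde f=\tilde f_k$ near $z_k$, so this run is the true run on $\tilde f$. Its result has distance more than $h_1$ from $x^*$, either as in (23) or because $\|z_{Q+1}\|>r_1$. Hence the solver fails.

For large $n$ the exceptional probability is less than $\varepsilon$. Averaging over the random choices of the solver yields one orthonormal system for which (b) holds. □

Theorems 4.2 and 5.2 together prove Theorem 2.2.

The example also bounds the number of steps of the orthogonalization methods in [14], even if their subspace minimizations are free. Let $Y_k=\operatorname{span}(u_1,\dots,u_k)$. For $x\in Y_{k-1}$ the map (21) satisfies $f(x)\in Y_k$, and $Y_k$ is invariant under $f'(x)$, its transpose and its inverse. Suppose that the search directions are earlier iterates, or the vectors $f$, $f'f$, $f'^Tf$ and $f'^{-1}f$ at earlier iterates. Then $x_k\in Y_k$ for any choice of the coefficients, and by (19) more than $Q$ steps are needed.

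## 6 The Search Direction $f'(x)f(x)$

The argument in [14] concerns a more special situation, in which all singular values of $S$ are large and of comparable size. Theorem 6.6 there assumes $z^TS^2z\ge\rho^2\|z\|^2$. As $z^TS^2z=-\|Sz\|^2$, this holds only for $S=0$. Under the natural replacement $\|Sz\|\ge\rho\|z\|$, estimate (10) proves the intended conclusion. The Jacobian may even be indefinite.

**Theorem 6.1** *Let $f\in\mathcal F(-\Lambda,\Lambda,\omega)$. Suppose that $\rho\|z\|\le\|S(x)z\|\le\Phi\|z\|$ for all $z$ at a point $x$, where $\rho>0$ and $\Phi\ge\Lambda$. Then*
$$\inf_t\|f(x+tf'(x)f(x))\|\le\left[\frac{\Phi^2-\rho^2}{\Phi^2+\rho^2}+\frac{8\Lambda}\Phi\left(7+\ln_+\frac{2\omega\|f(x)\|}{\Lambda\Phi}\right)\right]\|f(x)\|. \tag{24}$$

**Proof.** We omit the argument $x$. Take $t=2/(\Phi^2+\rho^2)$ and $q=tf'f$. Then $\|q\|\le4\|f\|/\Phi$ and
$$f+f'q=(I+tS^2)f+t(MS+SM+M^2)f .$$
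The symmetric matrix $S^2$ has its eigenvalues in $[-\Phi^2,-\rho^2]$, so that $\|I+tS^2\|\le(\Phi^2-\rho^2)/(\Phi^2+\rho^2)$. The second term has norm at most $6\Lambda\|f\|/\Phi$. Adding the remainder (10) with $D=2\Lambda$ gives (24). □

Suppose that the bounds on $S$ hold at all iterates of a norm-minimizing method that uses this direction. Let $\Lambda$ be fixed, and let $\Phi\to\infty$ with $\Phi/\rho\to c$ and $\ln_+(\omega\|f(x_0)\|)=o(\Phi)$. Then the factor in (24) tends to $(c^2-1)/(c^2+1)<1$, uniformly over all steps.

## 7 Discussion

A bounded symmetric part does not make the cost independent of the Reynolds number, but it reduces the known power laws to a squared logarithm. The form of (3) has a simple explanation. At residual level $h$ a Jacobian determines the skew-symmetric part that is relevant for the remaining path only up to about $(\Lambda-\mu)\ln h$. Reducing the error by the factor $e$ then takes about $(\kappa-1)\ln h$ evaluations, and summation over the levels gives $\frac12(\kappa-1)\ln^2h_0$. In particular, in the range $\ln\kappa=o(\ln h_0)$ no acceleration can replace $\kappa$ by $\sqrt\kappa$. If in addition all singular values of $S$ grow at the same rate, Theorem 6.1 gives a convergence factor that stays away from one.

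These results concern the idealized class (2), whose bounds hold on all of $\mathbb R^n$. A discretized quadratic convection term also contributes to $M$ and in general does not satisfy (2) globally. The lower bound needs a dimension of order $\kappa\ln^2h_0$ for deterministic solvers and a much larger one for randomized solvers. The solver of Section 4 needs the values of $\mu$, $\Lambda$ and $\omega$, and its linear systems, which use $O((\ln h_0)^{1/3})$ different matrices, are not counted as cost. Its parameters were chosen for the asymptotic estimate, and we have not tested it numerically.

## References

[1] K. Antonakopoulos and S. J. Wright. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.

[2] U. M. Ascher, S. J. Ruuth, and B. T. R. Wetton. Implicit-explicit methods for time-dependent partial differential equations. *SIAM J. Numer. Anal.*, 32:797–823, 1995.

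[3] Z.-Z. Bai, G. H. Golub, and M. K. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, 24:603–626, 2003.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] L. Chen and J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.

[6] Lecture notes on geometric rigidity and Korn's inequality in elasticity. arXiv:2612.14730, 2026. Lemma 4.5 presents the classical spiral.

[7] R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[8] F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 14:391–413, 1961.

[9] Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30:1451–1472, 2020.

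[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[12] H. M. Reimann. Ordinary differential equations and quasiconformal mappings. *Invent. Math.*, 33:247–270, 1976.

[13] Y. Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.

[14] R. Weiss. On solvers for nonlinear large systems. Interner Bericht 69/97, Rechenzentrum der Universität Karlsruhe, 1997.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

[16] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
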